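# Recovery of Multirotors from Permanent Motor Takeover: An Exact Majority Threshold for Low Drag and Generic Axisymmetric Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many motors of a multirotor can be hijacked permanently before the vehicle is lost. A hijacked motor may produce any thrust in its range $[0,F]$ for unlimited time. We study the nonlinear rigid-body model with exact state feedback, instantaneous thrust and linear drag. The $N$ rotors are identical and equidistant from the axis, and half or all of them turn the same way. We assume that the inertia is axisymmetric, that the inertia ratio avoids a finite set, and that the rotational drag is positive and sufficiently small. Under these assumptions, the position can be kept bounded against any $k$ hijacked motors and small disturbances **if and only if $2k<N$ and $(N-k)F$ exceeds the weight**. The controller works from every initial state and is not told which motors are hijacked. It can instead keep the vehicle nearly level above a floor. With an additional thrust condition and smaller disturbances, it can hover to a prescribed accuracy. In contrast, cancelling the attacker's torque with a margin requires $3k<N$ for every rotor geometry. The proof constructs a barrier function for the spinning vehicle, on which every motor has the same average authority.

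## I. Introduction

### A. Motivation

Attack recovery uses the actuators that remain secure to keep a cyber-physical system safe. Garg, Sanfelice and Cardenas [1] developed a recovery scheme based on control barrier functions and applied it to a quadrotor with one attacked motor. They point out that an attack is harder to handle than a fault, since safety must hold for every signal that the attacker may choose.

Their guarantee assumes a barrier function that the secure inputs can keep from increasing under all attacks. This assumption is not established for the quadrotor, where the chosen barrier functions have relative degree two. The evidence there is a simulation with attacks shorter than one second. In that simulation, a controller designed for a permanent attack crashes. This leaves open whether a multirotor can survive the permanent takeover of a motor, and how many such motors it can tolerate.

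Much more is known about motors that stop. A multirotor can give up its heading and continue to fly while spinning [2], [3], also after large upsets [4] or several failures [5]. A spin averages out the constant torque imbalance of a failed motor. It does not average out an attack, because the attacker can modulate its thrust in resonance with the spin.

For adversarial actuators, Bouvier and Ornik [6] analyze linear systems through the control authority left after the hostile input is cancelled. Bouvier, Xu and Ornik show that cancellation with a margin is necessary for resilience of integrator models [7, Prop. 6], and they study an octocopter. The closest nonlinear work is that of Mahmood, Ali and Akhtar [8], who prove path invariance for a quadrotor with one designated rotor under a smooth bounded attack. A Lyapunov-based design for attacked quadrotors appears in [9]. To our knowledge, the number of hijacked motors that a nonlinear multirotor can tolerate has not been determined.

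We use spin for a different purpose. At a fixed heading, an attacker can choose the motors that act most strongly about one axis. On a spinning vehicle, each motor acts about every horizontal axis in turn. The attack remains, but the rotor angles drop out of the average, and the outcome depends on the number of motors on each side.

### B. Contributions

The contributions are as follows.

1. We show that an honest majority, $2k<N$, is necessary for robustly bounded position in a broad class of translation-invariant vehicles, whatever their actuator geometry (Theorem 1).
2. We show that cancelling the attacker's roll and pitch torque with a margin requires $3k<N$ for every geometry (Lemma 1).
3. We prove that an honest majority able to lift the vehicle can recover it from any state (Theorem 2). This holds for the axisymmetric, equal-arm frames of Assumption 1, with small rotational drag and all but finitely many inertia ratios. For these vehicles the threshold is therefore exact (Theorem 3).
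4. For a quadrotor with thrust-to-weight ratio at least two, we show that only two inertia ratios need to be excluded. We also show that the drag hypothesis cannot be dropped from Theorem 3 (Section VI).

Under the hypotheses in item 3, a quadrotor, a hexacopter and an octocopter tolerate one, two and three hijacked motors exactly when their thrust-to-weight ratios exceed $4/3$, $3/2$ and $8/5$, respectively. None of them tolerates more.

Several tools are borrowed. Spinning flight comes from [2], [3]. Playing two groups against each other is familiar from Byzantine agreement [10] and secure estimation [11]. The correction term in our barrier function is the standard one from averaging [12], [13], and the position loop uses extremal aiming [14].

### C. Organization and Notation

Section II formulates the problem, and Section III gives the limits on recovery. Section IV derives an averaged barrier condition, which Section V turns into a controller. Section VI treats the quadrotor, and Section VII concludes.

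*Notation.* For $x\in\mathbb R^3$, write $x_\perp=x_1+ix_2$, and let $\hat x$ be the matrix of $x\times\cdot$. The real inner product on $\mathbb C$ is $\langle\cdot,\cdot\rangle$. The vector $e_3$ is $(0,0,1)$, and $\operatorname{sat}$ is the projection onto $[-1,1]$. Differential relations hold almost everywhere.

## II. Problem Formulation

### A. System Model

The vehicle has position $p$, velocity $v$, attitude $R\in SO(3)$, body angular velocity $\omega$ and thrust axis $n=Re_3$. Its dynamics are

$$
\begin{aligned}
\dot p&=v,& m\dot v&=u_fn-mge_3-k_tv+d_v,\\
\dot R&=R\hat\omega,& J\dot\omega&=-\omega\times J\omega-k_r\omega+\tau+d_\omega .
\end{aligned}\tag{1}
$$

The disturbances are measurable and satisfy $|d_v|,|d_\omega|\le\delta$. Motor $j\in\{1,\dots,N\}$ produces a thrust $f_j\in[0,F]$, and

$$
u_f=\sum_jf_j,\qquad \tau_\perp=l\sum_je^{i\alpha_j}f_j,\qquad \tau_3=\kappa\sum_j\sigma_jf_j .\tag{2}
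$$

The angles $\alpha_j$ are arbitrary, and $\sigma_j=\pm1$ is the sense of rotor $j$. This is the model of [1] with $N$ rotors and nonreversible thrust.

**Assumption 1.** The constants $m,g,F,l,\kappa,k_t,k_r$ are positive, and $J=\operatorname{diag}(I,I,I_z)$ with $0<I_z\le2I$. The frame is either *balanced* ($\sum_j\sigma_j=0$) or *co-rotating* (all $\sigma_j$ are equal).

Conventional multirotors are balanced. Put $w=\omega_\perp$, $r=\omega_3$ and $\lambda=I_z/I-1\in(-1,1]$. Euler's equations become

$$
I\dot w=i\lambda r\,Iw-k_rw+\tau_\perp+(d_\omega)_\perp,\qquad I_z\dot r=-k_rr+\tau_3+(d_\omega)_3 .\tag{3}
$$

Given a target $p^*$, define $y=k_t(p-p^*)+mv$. Then

$$
\dot y=u_fn-mge_3+d_v,\qquad m\dot p=y-k_t(p-p^*).\tag{4}
$$

Thus $k_t(p-p^*)$ is an exponentially weighted average of its initial value and the past values of $y$. It therefore suffices to control $y$.

Let $S=\operatorname{diag}(1,-1,1)$. The *reflection* $(p,v,R,\omega)\mapsto(Sp,Sv,SRS,-S\omega)$ gives a system of the same form, with $r$ and every $\sigma_j$ negated. We describe controllers that spin with $r>0$ and obtain the opposite direction by reflection.

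### B. Attacker Model

The attacker holds a set $A$ of at most $k$ motors. For $j\in A$, the thrust $f_j$ is an arbitrary measurable signal with values in $[0,F]$. The remaining motors are *honest*. A hijacked motor may imitate an honest one. Hence intermittent attacks are included, and we may take $|A|=k$ when proving guarantees.

A *controller* commands the honest motors from the history of the state. It may be a sampled-data law, or a locally Lipschitz dynamic feedback that switches finitely often in bounded time. Our impossibility result uses only one property of this class: two controllers acting on disjoint motors can be run together, even if one reads the state with a smooth offset.

**Definition 1.** The vehicle is *$k$-tolerant* if there are $\delta>0$ and an initial state with the following property. For each $A$ with $|A|\le k$, some controller keeps $p$ bounded under every attack and every disturbance.

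This definition is deliberately weak: the controller may know $A$, and only one initial state is involved. Our controllers will not need either concession.

**Problem 1.** Determine the values of $k$ for which the vehicle is $k$-tolerant, and construct a recovery controller for them.

## III. Limits on Attack Recovery

### A. Necessity of an Honest Majority

Consider any vehicle of the form

$$
\dot p=v,\qquad \dot v=G(v,x,f)+d,\qquad \dot x=E(x,f),\qquad |d|\le\delta,\tag{5}
$$

where $f=(f_1,\dots,f_N)$ ranges over a product set and $G$ is $L_G$-Lipschitz in $v$, uniformly in $(x,f)$. Assume that the closed loops described in Section II-B have solutions for all time. This includes (1) with arbitrary inertia and drag, as well as vehicles with unequal, tilted or lagging rotors.

**Theorem 1.** *If $2k\ge N$, then (5) is not $k$-tolerant.*

*Proof.* Partition the motors into $A_1$ and $A_2$, each of size at most $k$. Suppose that, from a common initial state, the controller $\pi_i$ keeps the position bounded when $A_i$ is hijacked. Let

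$$
o(t)=\frac{\delta}{1+L_G}\,(t-1+e^{-t})\,e_3 .
$$

Run the vehicle with $d=0$. Let $\pi_1$ command $A_2$ from the true state. Let $\pi_2$ command $A_1$ from the shifted state $(p-o,\,v-\dot o,\,x)$.

For $\pi_1$, the commands of $\pi_2$ are an admissible attack, so $p$ is bounded. The shifted state has the same initial value as the true one. It solves (5) with a disturbance of norm at most $L_G|\dot o|+|\ddot o|\le\delta$. For $\pi_2$, the commands of $\pi_1$ are an admissible attack, so $p-o$ is bounded too. But $o$ is unbounded. ∎

### B. Recovery by Cancellation

Let the roll and pitch torque of motor $j$ range over a segment with direction and length given by an arbitrary vector $\mu_j\in\mathbb C$. Say that $A$ can be *cancelled with a margin* if, for every value of the hijacked inputs, the honest motors can make the total torque equal to any sufficiently small vector.

**Lemma 1.** *If every set of at most $k$ motors can be cancelled with a margin, then $3k<N$.*

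*Proof.* Put $\ell_\beta(\mu)=\operatorname{Im}(e^{-i\beta}\mu)$. Comparing the widths of the hijacked and honest torque sets gives

$$
\sum_{j\in A}|\ell_\beta(\mu_j)|<\sum_{j\notin A}|\ell_\beta(\mu_j)|\qquad\text{for all }\beta\text{ and }|A|\le k.\tag{6}
$$

Suppose that $N\le3k$. Change signs so that every $\mu_j$ has its argument in $[0,\pi)$. Sort the vectors by argument into groups $A_1,A_2,A_3$ of size at most $k$, with arguments in $[0,\beta_1]$, $[\beta_1,\beta_2]$ and $[\beta_2,\pi]$. Set

$$
\Sigma=\sum_{A_1}\mu_j-\sum_{A_2}\mu_j+\sum_{A_3}\mu_j .
$$

Applying (6) with $(A,\beta)=(A_2,0)$, $(A_3,\beta_1)$ and $(A_1,\beta_2)$ yields

$$
\ell_0(\Sigma)>0,\qquad \ell_{\beta_1}(\Sigma)<0,\qquad \ell_{\beta_2}(\Sigma)>0,\qquad \ell_\pi(\Sigma)=-\ell_0(\Sigma)<0 .
$$

The sinusoid $\beta\mapsto\ell_\beta(\Sigma)$ cannot change sign three times on $[0,\pi]$. ∎

## IV. An Averaged Barrier Condition

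In this section and in Sections V-A and V-B, Assumption 1 holds and

$$
2k<N,\qquad (N-k)F>mg .\tag{C}
$$

For accurate hovering we will also require

$$
\begin{cases}
kF<mg&\text{for a co-rotating frame},\\
2kF<mg\ \text{ or }\ kF<mg<(N-2k)F&\text{for a balanced frame}.
\end{cases}\tag{H}
$$

### A. Averaging over Two Phases

The controller will regulate an error $z=(a,b,\xi,\zeta)\in\mathbb R^2\times\mathbb C^2$. Its components measure the errors in lift, spin rate, wobble and pointing. Motor $j$ enters the derivative of $|z|^2/2$ with the coefficient

$$
s_j(z)=a+\kappa\sigma_jb+l\,\langle e^{i\alpha_j},\xi+\zeta\rangle .\tag{7}
$$

If the honest motors minimize $\sum_jf_js_j-mga$ and the hijacked motors maximize it, the result is

$$
H(z)=-mga+\frac F2\Big(\sum_js_j-\sum_{j\notin A}|s_j|+\sum_{j\in A}|s_j|\Big).\tag{8}
$$

The function $H$ may be positive. However, the spin rotates $\xi$ and $\zeta$ at different rates. We therefore consider

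$$
\bar H(z)=\mathbb E\,H(a,b,e^{i\theta_1}\xi,e^{i\theta_2}\zeta),
$$

where $\mathbb E$ is the uniform average over $(\theta_1,\theta_2)\in[0,2\pi]^2$. Define the cones

$$
Z_1=\{z: a\le0,\ b\le0\},\qquad Z_2=\{z: b\le0\}.
$$

**Lemma 2.** *Let $|A|=k$. After reflecting the system if necessary, $\bar H<0$ on $Z_1\setminus\{0\}$. If (H) holds, the same statement holds for $Z_2$, possibly with the other choice of reflection. For a co-rotating frame, the choice is always the one with $\sigma_j=1$.*

*Proof.* Let $X=l|\xi|\cos\theta_1+l|\zeta|\cos\theta_2$. Under the average, $s_j$ has the distribution of $a+\kappa\sigma_jb+X$, whatever the angle $\alpha_j$. Put $\Phi(x)=\mathbb E|x+X|$. The function $\Phi$ is even and convex, so it is nondecreasing in $|x|$. It satisfies $\Phi(x)\ge|x|$, and it vanishes only if $x=\xi=\zeta=0$.

Let $k_\pm$ count the hijacked motors with $\sigma_j=\pm1$, and set

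$$
\gamma_0=\min\{\tfrac F2(N-2k),\ (N-k)F-mg\}>0 .
$$

Considering the two signs of $mg-NF/2$ separately gives

$$
\big(mg-\tfrac{NF}2\big)x-\tfrac F2(N-2k)\Psi\le-\gamma_0\Psi\qquad\text{whenever }0\le x\le\Psi.\tag{9}
$$

*Case 1: $Z_1$, balanced frame.* Reflect so that $k_+\le k_-$. Write $\Phi_\pm=\Phi(a\pm\kappa b)$ and $\Psi=(\Phi_++\Phi_-)/2$. Then $\Psi\ge|a|$, and $\Psi>0$ for $z\ne0$. Since $a$ and $b$ have the same sign, $\Phi_+\ge\Phi_-$. Hence

$$
\begin{aligned}
\bar H&=\big(mg-\tfrac{NF}2\big)|a|-\tfrac F2\Big[\big(\tfrac N2-2k_+\big)\Phi_++\big(\tfrac N2-2k_-\big)\Phi_-\Big]\\
&=\big(mg-\tfrac{NF}2\big)|a|-\tfrac F2\Big[(N-2k)\Psi+(k_--k_+)(\Phi_+-\Phi_-)\Big]\le-\gamma_0\Psi .
\end{aligned}
$$

*Case 2: $Z_1$, co-rotating frame.* Take $\sigma_j=1$. Put $x=|a|+\kappa|b|$ and $\Psi=\Phi(x)$, which is positive for $z\ne0$. Then

$$
\bar H=mg|a|-\tfrac{NF}2x-\tfrac F2(N-2k)\Psi .
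$$

Since $|a|\le x\le\Psi$, inequality (9) gives $\bar H\le-\gamma_0\Psi$.

*Case 3: $Z_2$.* Let $H_0(a,b)=H(a,b,0,0)$. Since $\mathbb EX=0$,

$$
\bar H(z)=\mathbb E\,H_0(a+X,b).
$$

It suffices to show that $H_0<0$ on $\{b\le0\}\setminus\{0\}$. This half-plane consists of three sectors on which $H_0$ is linear. They are bounded by the rays through $(1,0)$, $(\kappa,-1)$, $(-\kappa,-1)$ and $(-1,0)$. The values of $H_0$ at these points are

$$
kF-mg,\qquad \kappa(2k_-F-mg),\qquad \kappa(mg-2h_+F),\qquad mg-(N-k)F,
$$

where $h_+$ counts the honest motors with $\sigma_j=1$. The first and last values are negative by (H) and (C).

For a co-rotating frame, $k_-=0$ and $h_+=N-k$, so the middle values are negative. For a balanced frame, $2h_+=N-2k_+$. If $2kF<mg$, reflect so that $2k_+\le k$. If $kF<mg<(N-2k)F$, reflect so that $2k_-\le k$. In either case the middle values are negative. ∎

We call the spin direction selected by Lemma 2 *favorable*.

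### B. Averaging along the Spin

Up to bounded terms, the error will move along the flow

$$
\Gamma_\psi z=(a,b,e^{i\lambda\psi}\xi,e^{-i\psi}\zeta),\qquad \dot\psi=r .
$$

**Lemma 3.** *There are $\gamma>0$ and a finite set $\mathcal E$ of rational numbers, depending only on $N,k,F,mg,l,\kappa$, with the following property. For each $\lambda\notin\mathcal E$ there is $\Theta>0$ such that, for a favorable direction and the corresponding cone $Z$ in Lemma 2,*

$$
\frac1\Theta\int_0^\Theta H(\Gamma_\psi z)\,d\psi\le-\gamma|z|\qquad\text{for all }z\in Z.\tag{10}
$$

*Proof.* Lemma 2 involves finitely many functions $\bar H$, and none depends on the $\alpha_j$. By homogeneity and compactness, they satisfy $\bar H\le-2\gamma|z|$ on their cones for a common $\gamma>0$. Let $L$ be a Lipschitz constant for $H$ that is valid for all $A$ and $\alpha_j$. Let $\mathcal E$ consist of the rationals in $(-1,1]$ whose reduced denominator is less than $3\pi L/\gamma$.

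For $\lambda\notin\mathcal E$, there are coprime integers $P,Q$ with $Q\ge3\pi L/\gamma$ and $|\lambda-P/Q|\le Q^{-2}$. For irrational $\lambda$, this is Dirichlet's approximation theorem. Take $\Theta=2\pi Q$. The left side of (10) equals

$$
\frac1{2\pi}\int_0^{2\pi}\frac1Q\sum_{j=0}^{Q-1}H\big(a,b,e^{i\lambda(\psi+2\pi j)}\xi,e^{-i\psi}\zeta\big)\,d\psi .
$$

Replacing $2\pi j\lambda$ by $2\pi jP/Q$ changes this by at most $2\pi L|z|/Q$. The new angles are equally spaced, so replacing their average by the average over the circle costs at most $\pi L|z|/Q$. The result is $\bar H(z)$, and the total error is at most $\gamma|z|$. ∎

## V. Attack Recovery

### A. A Barrier Function for the Spinning Vehicle

Fix $\lambda\notin\mathcal E$ and an accuracy $\epsilon>0$. Define

$$
M=1+mg+NF(1+l+\kappa),\qquad c=\tfrac14\min\{\gamma,mg\},\qquad \eta=\min\Big\{\frac{k_t\epsilon}4,\frac{mg}{8M}\Big\}<1 .
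$$

Let $\Omega\ge1$ be a large design spin rate, and assume that

$$
k_r\le\Omega^{-2},\qquad \delta\le\Omega^{-1}.\tag{11}
$$

In this section, constants in $O(\cdot)$ may depend on $\epsilon$ and on the vehicle parameters other than $k_r$. They do not depend on $\Omega$, $k_r$, the initial state or the attack. Note that $u_f$, $|\dot y|$ and $|\tau+d_\omega|$ are at most $M$.

The controller has three phases. Suppose for now that $r>0$ is favorable.

*Phase 1: spin-up.* Command $F$ to the motors with $\sigma_j=1$ and $0$ to the others. By (8) and (10), every attack leaves

$$
\tau_3\ge-H(0,-1,0,0)\ge\gamma .
$$

For large $\Omega$, it follows that $I_z\dot r\ge\gamma/2$ while $r\le\Omega$. Also, by (3) and for any inputs, $I|w|$ decreases at rate at least $M$ while $k_r|w|\ge2M$. The same holds for $I_z|r|$ while $k_r|r|\ge2M$. End the phase once $r\ge\Omega$ and

$$
k_r|w|\le2M,\qquad k_r|r|\le2M .\tag{12}
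$$

This takes a time bounded in terms of $\omega(0)$. The bounds (12) then hold forever, so $\dot r=O(1)$.

In the remaining phases, set $b=I_z\min\{r-\Omega,0\}$ and command

$$
f_j=\frac F2\Big(1-\operatorname{sat}\big(\Omega s_j(z)\big)\Big)\tag{13}
$$

to every motor. This law does not involve $A$.

*Phase 2: wobble damping.* Set $a=\zeta=0$. Let $\varrho(t)$ decrease at rate $c$ from the current value of $I|w|$ to zero, and set

$$
\xi=\max\{I|w|-\varrho,0\}\,\frac w{|w|},
$$

with $\xi=0$ if $w=0$. The phase starts with $z=0$ and ends when $\varrho=0$. Afterwards $\xi=Iw$.

*Phase 3: pointing.* A position loop supplies a scalar $a(t)$ and a unit vector $n_*(t)$, the desired thrust axis. Put

$$
\nu=R^\top n_*,\qquad \zeta=Iw-I_zr\,\nu_\perp .
$$

Initialize $a=0$, and initialize $n_*$ so that $\zeta=0$ and $\nu_3>0$. Then $z$ is continuous at the change of phase.

Suppose that $|z|\le\eta$ has held since the start of Phase 2. For large $\Omega$ we then have $r\ge\Omega/2$, and the above initialization is possible. In Phase 3,

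$$
|\nu_\perp|=\frac{|\xi-\zeta|}{I_zr}\le\frac{\sqrt2\,\eta}{I_zr}<1 .
$$

Thus $\nu_3$ stays positive, $1-\nu_3\le|\nu_\perp|^2$, and

$$
|n-n_*|=\sqrt{2(1-\nu_3)}\le\frac{2\eta}{I_zr}.\tag{14}
$$

**Lemma 4.** *Let (10) hold on $Z$. Let $a$ and $n_*$ be locally Lipschitz, except that $a$ may be reset to zero at times at least one unit apart. Suppose that, as long as $|z|\le\eta$, we have $z\in Z$ and*

$$
\begin{gathered}
I_zr|\dot n_*|\le c+O(\Omega^{-1}),\qquad \dot a=O(1),\\
a\dot a\le a(u_f-mg)+c|a|+O(\Omega^{-1}).
\end{gathered}\tag{15}
$$

*If $\Omega$ is large enough, then $|z|<\eta$ throughout Phases 2 and 3, for every attack and disturbance.*

*Proof.* We work up to the first time at which $|z|=\eta$.

*Step 1: error dynamics.* We have $\dot b=O(1)$. If $b\neq0$, then $r<\Omega$. Hence (3) and (11) give

$$
b\dot b=b\tau_3+O(\Omega^{-1}).
$$

The vector $\xi$ is a nonnegative multiple of $w$. The gyroscopic term in (3) is orthogonal to it, and the drag term opposes it. Therefore

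$$
\tfrac12\tfrac d{dt}|\xi|^2\le\langle\xi,\tau_\perp\rangle+c|\xi|+O(\Omega^{-1}).
$$

The map $(Iw,\varrho)\mapsto\xi$ is 1-Lipschitz in each argument and commutes with rotations. Passing to the frame that rotates at rate $\lambda r$ and using (12) gives $\dot\xi=i\lambda r\xi+O(1)$.

In Phase 3, the identity $\dot\nu=-\omega\times\nu+R^\top\dot n_*$ gives

$$
\dot\nu_\perp=-ir\nu_\perp+i\nu_3w+(R^\top\dot n_*)_\perp .
$$

Combining this with (3), we obtain

$$
\begin{aligned}
\dot\zeta={}&-ir\zeta+\tau_\perp-I_zr(R^\top\dot n_*)_\perp\\
&+\big[iI_zr(1-\nu_3)w-k_rw-I_z\dot r\,\nu_\perp+(d_\omega)_\perp\big].
\end{aligned}
$$

The bracket is $O(\Omega^{-1})$, since $w=O(1)$, $\nu_\perp=O(1/r)$ and $1-\nu_3=O(1/r^2)$. Consequently, in both phases,

$$
\dot z=r\,(0,0,i\lambda\xi,-i\zeta)+O(1).\tag{16}
$$

By (2) and (7),

$$
au_f+b\tau_3+\langle\xi+\zeta,\tau_\perp\rangle=\sum_jf_js_j .
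$$

A hijacked motor has $f_js_j\le\frac F2(s_j+|s_j|)$. By (13), an honest motor has $f_js_j\le\frac F2(s_j-|s_j|)+F/\Omega$. Adding the four components and using (15) gives

$$
\tfrac12\tfrac d{dt}|z|^2\le H(z)+2c|z|+O(\Omega^{-1}).\tag{17}
$$

*Step 2: barrier function.* Define

$$
\chi(z)=\frac1\Theta\int_0^\Theta(\Theta-\psi)H(\Gamma_\psi z)\,d\psi,\qquad
B=\frac{|z|^2}2+\frac{\chi(z)}r-\frac{\eta^2}8 .
$$

The function $\chi$ is Lipschitz and $\chi(0)=0$, so $\chi(z)/r=O(\Omega^{-1})$. Integration by parts and (10) give

$$
\frac d{d\psi}\chi(\Gamma_\psi z)\Big|_{\psi=0}=-H(z)+\frac1\Theta\int_0^\Theta H(\Gamma_\psi z)\,d\psi\le-H(z)-\gamma|z| .
$$

By (16) and the Lipschitz property, $\frac d{dt}\chi(z)$ differs from $r$ times this derivative by $O(1)$. Since $\dot r=O(1)$, adding (17) yields

$$
\dot B\le-\frac\gamma2|z|+O(\Omega^{-1}).
$$

*Step 3: invariance.* For large $\Omega$, the inequality $B\ge0$ implies $|z|\ge\eta/3$, and hence $\dot B\le-\gamma\eta/8$. Initially $B<0$. A reset does not increase $|z|$, so it increases $B$ by at most $O(\Omega^{-1})$.

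Consider an excursion into $\{B>0\}$ that has lasted for a time $t$. It contains at most $1+t$ resets, so

$$
B\le-\frac{\gamma\eta}8\,t+(1+t)\,O(\Omega^{-1})\le O(\Omega^{-1}).
$$

Thus $|z|^2\le\eta^2/4+O(\Omega^{-1})$, and $|z|$ never reaches $\eta$. ∎

### B. Recovery of Position

We now choose $a$ and $n_*$ to meet three different objectives. The second corresponds to the tilt and altitude constraints of [1].

**Theorem 2.** *Let Assumption 1 and (C) hold, let $\lambda\notin\mathcal E$, and fix $\epsilon>0$. There are constants $\Omega$ and $C$, independent of $k_r$, such that the following holds for $0<k_r\le\Omega^{-2}$ and every target $p^*$. Each objective below is achieved by a controller that is not told $A$, from every initial state, for every $|A|\le k$ and every attack.*

*(a) Confinement. If $\delta\le1/\Omega$, then $\limsup_{t\to\infty}|p-p^*|\le C/k_r$.*

*(b) Level flight above a floor. If $\delta\le1/\Omega$, then $|n-e_3|\le\epsilon$ and $p_3\ge p_3^*-\epsilon$ for all large $t$.*

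*(c) Hover. If (H) holds and $\delta\le k_r/\Omega$, then $|n-e_3|\le\epsilon$ and $|p-p^*|\le\epsilon$ for all large $t$.*

*For each initial state, $\sup_t|p|$ in (a) and (c), and $\sup_t(-p_3)$ in (b), are bounded uniformly over attacks and disturbances. If the vehicle starts at $p^*$ with $v=0$, $n=e_3$, $w=0$ and spin rate $\Omega$ in a favorable direction, then (b) and (c) can be achieved for all $t\ge0$.*

*Proof.* First suppose that a favorable direction is known. To *turn* means to set $a=0$ and move $n_*$ along a great circle at angular speed $c/(I_zr)$ until it reaches a given direction. A turn satisfies (15). By (12), it lasts at most

$$
T=\max\Big\{1,\ \frac{2\pi I_zM}{ck_r}\Big\}.
$$

*Part (a).* Use the cone $Z_1$. Divide Phase 3 into legs of length $T+T'$, where $T'=(2MT+1)/c$. At the start $t_0$ of a leg, let $u=-y(t_0)/|y(t_0)|$, or any unit vector if $y(t_0)=0$. Turn $n_*$ to $u$ and hold it there. From time $t_1=t_0+T$ on, set

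$$
a=\min\{0,\ u\cdot(y(t)-y(t_1))-c(t-t_1)\}.
$$

Reset $a$ at the end $t_2$ of the leg.

By (4) and (14), we have $u\cdot\dot y\ge u_f-mg-O(\Omega^{-1})$ on $[t_1,t_2]$. Since $a\le0$, this gives (15). Lemma 4 then gives $a>-1$, so

$$
u\cdot(y(t_2)-y(t_0))\ge cT'-1-MT=MT .
$$

During a leg, $y$ moves by at most $D=M(T+T')$. Hence

$$
|y(t_2)|^2\le|y(t_0)|^2-2MT|y(t_0)|+D^2 .
$$

Let $\rho=D^2/(MT)$. A leg that starts with $|y|\ge\rho$ reduces $|y|^2$ by at least $D^2$. Any other leg ends with $|y|\le\rho+D$. Thus $\limsup|y|\le\rho+2D=O(1/k_r)$, and (a) follows from (4).

*Part (b).* Use $Z_1$, and turn $n_*$ to $e_3$. Then let $y^\circ(t)$ move at speed $c$ from the current value of $y_3$ to zero, where it stops. Set $a=\min\{0,y_3-y^\circ\}$.

By (14), we have $n-e_3=O(\Omega^{-1})$, so $\dot y_3=u_f-mg+O(\Omega^{-1})$. This gives (15), and Lemma 4 gives $y_3\ge y^\circ-\eta$. Since $\eta\le k_t\epsilon/4$, part (b) follows from (4) for large $\Omega$.

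*Part (c).* Use $Z_2$. Turn $n_*$ to $e_3$, define $y^\circ$ as in (b), and set $a=y_3-y^\circ$. Let $y_h=(y_1,y_2,0)$. Let $\beta(t)$ rise from $0$ to $1$ at rate $c$, and set

$$
q=\frac{y_h}{\max\{|y_h|,\eta\}},\qquad n_*=\frac{e_3-\beta q/(I_zr)}{|e_3-\beta q/(I_zr)|}.
$$

Again $n-e_3=O(\Omega^{-1})$. Hence $\dot y_h$ and $\dot q$ are $O(\Omega^{-1})$, and

$$
I_zr|\dot n_*|\le\dot\beta+|\dot q|+\frac{|\dot r|}r\le c+O(\Omega^{-1}).
$$

Also $\dot a=u_f-mg-\dot y^\circ+O(\Omega^{-1})$. Thus (15) holds, and Lemma 4 gives $|y_3|\le\eta$ once $y^\circ=0$.

It remains to bound $y_h$. By (12), the hypothesis $\delta\le k_r/\Omega$ gives $r\delta\le2M/\Omega$. When $\beta=1$ and $|y_h|\ge\eta$, equations (4) and (14) therefore imply

$$
I_zr\frac d{dt}|y_h|\le-u_f+2M\eta+O(\Omega^{-1})\le-\dot a-\frac{mg}2+O(\Omega^{-1}).
$$

Here we used $c\le mg/4$ and $2M\eta\le mg/4$. Since $a\dot r/r=O(\Omega^{-1})$, for large $\Omega$ we get

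$$
\frac d{dt}\Big(I_z|y_h|+\frac ar\Big)\le-\frac{mg}{4r}.
$$

Now $r\le2M/k_r$ and $a/r=O(\Omega^{-1})$. Hence $|y_h|$ falls to $\eta$ or less in finite time, and afterwards it stays below $\eta+O(\Omega^{-1})\le2\eta$. Eventually $|y|\le3\eta\le3k_t\epsilon/4$, which proves (c).

*Transients.* The durations of Phase 1, Phase 2, the first turn and the ramp $\beta$ are bounded independently of the attack. Throughout these stages $|\dot y|\le M$. Together with the estimates above, this gives the uniform bounds.

From the spinning initial state in the theorem, Phases 1 and 2 and the turn take no time, and $y^\circ\equiv0$. In (c) we may take $\beta\equiv1$, because $q(0)=0$. The bounds on $y$ then hold from $t=0$, and so do those on $p$.

*Unknown direction.* For a co-rotating frame, the favorable direction does not depend on $A$. For a balanced frame, start with either direction and monitor $|z|$. Phase 1 succeeds in both directions, since $-H(0,-1,0,0)=\kappa F(N-2k)/2$ in both.

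If $|z|$ never reaches $\eta$, all the conclusions hold, because favorability was used only to obtain this bound. If $|z|$ reaches $\eta$, then Lemma 4 shows that the direction was not favorable. Restart from Phase 1 in the other direction, which is favorable by Lemma 2. At that time, (12) and the uniform bounds above still hold. The transient therefore remains uniformly bounded. ∎

**Remark 1.** In (a), the radius is large and the vehicle may be inverted at times. In (b), it may climb or drift sideways. Part (c) has none of these drawbacks. For co-rotating frames, (H) is necessary for (c) up to equality: if $kF>mg$ and $\epsilon$ is small, the hijacked motors alone make the vehicle climb forever.

### C. The Exact Threshold

**Theorem 3.** *Let Assumption 1 hold, and fix all parameters except $k_r$. Suppose that $\lambda$ lies outside a finite set of rationals determined by $N,F,mg,l,\kappa$. Then there is $k_r^*>0$ such that, for $0<k_r\le k_r^*$ and $0\le k\le N$, the vehicle is $k$-tolerant if and only if*

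$$
2k<N\qquad\text{and}\qquad(N-k)F>mg .
$$

*Both conditions are necessary for every $\lambda$ and every $k_r>0$.*

*Proof.* Sufficiency is Theorem 2(a), applied to the finitely many values of $k$ that satisfy (C). The first condition is necessary by Theorem 1.

If $(N-k)F\le mg$, let $k$ hijacked motors produce no thrust, and take $d_v=-\delta e_3$. By (4), every controller gives $\dot y_3\le-\delta$. Hence $p_3\to-\infty$. ∎

## VI. Case Study

Consider the quadrotor layout of [1]:

$$
\tau_1=l(f_4-f_2),\qquad \tau_2=l(f_3-f_1),\qquad \tau_3=\kappa(f_1-f_2+f_3-f_4).
$$

If motor 4 is hijacked, only motor 2 can oppose its roll torque, and the two are equally strong. Cancellation with a margin is therefore impossible. Under the hypotheses of Theorem 3, the vehicle nevertheless tolerates one hijacked motor exactly when $mg<3F$. The hover conditions hold when $F<mg<3F$ and $mg\ne2F$.

For a thrust-to-weight ratio of at least two, only spherical inertia ($\lambda=0$) and a perfectly flat body ($\lambda=1$) need to be excluded.

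**Corollary 1.** *For this quadrotor, let $k=1$ and $mg\le2F$. Then Theorem 2(a) and (b) hold for every $\lambda\notin\{0,1\}$.*

*Proof.* The hypothesis $\lambda\notin\mathcal E$ was used only to obtain (10) on $Z_1$. Lemma 3 covers irrational $\lambda$, so let $\lambda$ be rational. Then $\Gamma_\psi$ is periodic.

By symmetry and reflection, take $A=\{4\}$. Write $x_\pm=a\pm\kappa b$ and $l(\xi+\zeta)=\phi_1+i\phi_2$. Equation (8) becomes

$$
H=(2F-mg)a-F\max\{|x_+|,|\phi_2|\}+\frac F2\big(|x_-+\phi_1|-|x_--\phi_1|\big).
$$

On $Z_1$, the first term is nonpositive and the last is at most $F|x_-|\le F|x_+|$. Thus $H\le0$.

We show that $H<0$ somewhere on each nonzero orbit. If $x_+\ne0$, then $H<0$ wherever $\phi_1=0$. Such a point exists because $\phi_1$ has mean zero along the orbit when $\lambda\ne0$. If $x_+=0$, then $a=b=0$ and $H=-F|\phi_2|$. Since $0<|\lambda|<1$, the function $\phi_2$ vanishes along the whole orbit only if $\xi=\zeta=0$.

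The average of $H$ over a period is therefore negative. Compactness and homogeneity give (10). ∎

The next result shows that some restriction on drag is needed in Theorem 3.

**Lemma 5.** *If $mg>2F(1+\kappa/l)$, then the quadrotor is not 1-tolerant for large $k_r$.*

*Proof.* Let $f_4\equiv0$, let the disturbances vanish, and put $\nu=R^\top e_3$. Then $\dot\nu=\nu\times\omega$, and (1) gives

$$
\frac d{dt}\big(k_r\nu+\nu\times J\omega\big)=\nu\times\tau+O(|\omega|^2).
$$

The differentiated quantity is bounded, and eventually $|\omega|=O(1/k_r)$. Hence every limiting time average of

$$
(\nu\times\tau)_2=-lf_2\nu_3-\nu_1\tau_3
$$

is $O(k_r^{-2})$. We have $|\tau_3|\le2\kappa F$ and $\nu_3=n_3$. The upper time average of $u_fn_3$ is therefore at most $2F+2\kappa F/l+O(k_r^{-2})$. For large $k_r$, this is less than $mg$, and $p_3\to-\infty$ by (4). ∎

If $\kappa<l/2$, the hypothesis of Lemma 5 is compatible with $mg<3F$.

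**Remark 2.** The vehicle simulated in [1] has $mg\approx44$ N, $F=27.7$ N and $\lambda\approx0.94$. These values meet the thrust and inertia conditions of Corollary 1. However, with thrusts in $[0,F]$, its drag limits the sustained spin rate to about $0.09$ rad/s. Our construction needs fast spin, and we make no claim for that value of the drag.

## VII. Conclusion

For the frames of Assumption 1, with low rotational drag and all but finitely many inertia ratios, recovery from permanent motor takeover is possible exactly when the honest motors form a majority and can lift the vehicle. Spinning gives all motors the same average authority. It thereby passes the one-third limit of cancellation and attains the one-half limit that holds for every geometry.

Several questions remain open. The drag threshold is not evaluated numerically, and the positive results assume exact state measurements and no motor lag. We do not know whether the excluded inertia ratios are true obstructions. For balanced frames with $N/3\le k<N/2$, we proved confinement and level flight separately, and accurate hovering in that range is unresolved.
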